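# Learning Nonlinear Structures When the Noise Dominates: The Phase Diagram of Kernel-Spectral Embedding

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine what kernel-spectral embedding learns about a manifold when the noise is stronger than the signal. There are $n\asymp p^\kappa$ samples in $\mathbb R^p$, the signal-to-noise ratio $\epsilon$ decays polynomially, and the bandwidth is a percentile of the pairwise distances. We show that the eigenvectors recover the orthogonal polynomials of the manifold one degree at a time. Degree $k$ is recovered if $\epsilon^k\gg(np^{\lceil\kappa\rceil})^{-1/2}$. Below this threshold it is absent from the first $o(n)$ eigenvectors. When $n\gg p$, an informative eigenvector can come after polynomially many uninformative ones. The results hold for every $\kappa>0$, for non-Gaussian noise, and for a class of kernels that includes the Gaussian, Laplacian, Matérn and rational quadratic kernels. At the thresholds we obtain the limiting eigenvalues and overlaps, with explicit constants for the Gaussian kernel. The main tool is an asymptotically exact correspondence between the kernel matrix and the integral operator of the noisy data.

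## 1. Introduction

Eigenvectors of kernel matrices are widely used to find nonlinear structure in high-dimensional data. In many applications this structure accounts for only a small share of the total variance. It is then unclear which eigenvectors reflect the structure, and what they represent.

We study this question in the signal-plus-noise model
$$\mathbf y_i=\mathbf x_i+\mathbf z_i\in\mathbb R^p,\qquad 1\le i\le n. \tag{1}$$
The signals $\mathbf x_i$ lie on a low-dimensional manifold and have variance of order $\theta$. The noise has unit variance in each coordinate. We assume
$$n\asymp p^{\kappa},\qquad \theta\asymp p^{\alpha},\tag{2}$$
and call $\epsilon=\theta/p$ the signal-to-noise ratio. The kernel matrix is
$$\mathbf K_n=\Big(f\big(|\mathbf y_i-\mathbf y_j|/h_n^{1/2}\big)\Big)_{i,j\le n},\tag{3}$$
where $h_n$ is a percentile of the squared pairwise distances.

Ding and Ma [9] proved that for $\alpha>1$ the leading eigenvectors of $\mathbf K_n$ approximate the eigenfunctions of an integral operator on the manifold. For $\alpha<1$ the matrix no longer approximates its noiseless counterpart. They argued, for $n\asymp p$, that it then carries no useful information; see the discussion of their Assumption 2 and their Remark 1. We show that the range $0<\alpha<1$ contains an infinite sequence of phase transitions. At each one, a new family of coordinates on the manifold enters the spectrum.

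### 1.1 Some Related Works

For a fixed distribution, the spectrum of a kernel matrix converges to that of an integral operator [20]. For $n\asymp p$, El Karoui linearized the kernel matrix [12] and treated signal and noise of comparable size [13]. Informative eigenvectors for Gaussian mixtures were found in [7]. The recent method of [17] handles a low signal-to-noise ratio by assuming sparsity and projecting first.

The closest work on (1)–(3) is by Ding and Wu [10]. For $n\asymp p$ and $\alpha<1$, they proved that the bulk follows a Marchenko–Pastur law up to finitely many outliers. After their Theorem 2.5 they leave open the number of these outliers and their relation to the signal.

In the polynomial regime, much is known for data without a signal. The low-rank-plus-identity structure was established in [22], and the limiting spectral distribution in [11, 21, 23]. Kogan, Nandy and Huang [19] found the spectral edges for integer $\kappa$.

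The outlier formulas below take the form familiar from the Baik–Ben Arous–Péché (BBP) transition [1, 3, 5, 26]. Outliers created by powers of a signal are known for entrywise transforms of spiked matrices [15, 16], trained random features [24] and conjugate kernels [8]. Orthogonal polynomials appear as eigenvectors in the flat limit of noiseless kernel matrices [2]. To our knowledge, the eigenvector transitions of (3) over the range (2) have not been determined before.

### 1.2 Overview of Main Results and Contributions

Let $D_k$ be the number of linearly independent orthogonal polynomials of degree $k$ on the manifold. Put
$$\beta_k=k(1-\alpha),\qquad L=\lceil\kappa\rceil,\qquad \beta_*=\frac{\kappa+L}{2}.\tag{4}$$
For each $k$, and all but finitely many $\alpha$, we obtain the following diagram.

| Range | Orthogonal polynomials of degree $k$ |
|---|---|
| $\beta_k<\min(1,\beta_*)$ | recovered by leading eigenvectors, in order of degree |
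| $1<\beta_k<\beta_*$ | recovered by $D_k$ consecutive eigenvectors with index of order $p^{\lfloor\beta_k\rfloor}$ |
| $\beta_k=\beta_*$ | undergo a BBP transition |
| $\beta_k>\beta_*$ | asymptotically orthogonal to the first $o(n)$ eigenvectors |

There are three main results.

- Theorem 1 expresses the outliers of $\mathbf K_n$ and their eigenvector overlaps through the integral operator of the noisy data. It allows polynomially many outliers, on many different scales.
- Theorem 2 proves the diagram. The threshold $\beta_*$ does not depend on the kernel, the noise law, the manifold or the percentile. It jumps by $1/2$ whenever $\kappa$ passes an integer.
- Theorem 3 gives the exact critical constants for the Gaussian kernel.

### 1.3 Organization and Notation

Section 2 recalls the algorithm and Section 3 states the results. The supplement contains the proofs and a discussion of their limits.

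We write $|\cdot|$ for the Euclidean norm. The symbol $\|\cdot\|$ denotes the operator norm of an operator or the $L^2$ norm of a function, and $\|\cdot\|_{\rm HS}$ is the Hilbert–Schmidt norm. Kernels are identified with their integral operators, and $F^{\otimes2}$ is the operator $\langle F,\cdot\rangle F$. Positive constants $c,C$ may change from line to line.

We write $X\prec a$, or $X=O_\prec(a)$, if $\|X\|_{L^q}\le C_{q,\delta}n^\delta a$ for all $q\ge1$ and $\delta>0$. This relation is preserved by products, conditional expectations and maxima over polynomially many indices. An event holds *with high probability* if its complement has probability $O(n^{-C})$ for every $C$. The *spectral measure* of a symmetric operator at $F$ gives each eigenvalue the squared norm of the projection of $F$ on its eigenspace.

## 2. Kernel-Spectral Embedding for Noise-Dominated Data

We analyze Algorithm 1 of [9] without modification.

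1. **Bandwidth selection.** Let $h_n$ be the $\omega$-percentile of $\{|\mathbf y_i-\mathbf y_j|^2\}_{i<j}$.
2. **Kernel matrix construction.** Form $\mathbf K_n$ as in (3).
3. **Spectral embedding.** Compute its eigenvectors $\mathbf u_1,\dots,\mathbf u_n$ in decreasing order of eigenvalue. Use a chosen subset, weighted by the eigenvalues, as coordinates.

The algorithm is scale invariant, so the unit noise variance is no restriction. We allow $\omega$ to depend on the data in any way.

When $\alpha<1$, all squared distances are close to $2p$, and $n^{-1}\mathbf K_n$ is close to a constant matrix. The information lies in polynomially small corrections. These can be much smaller than the operator norm of the noise, so a perturbation bound in that norm cannot detect them.

## 3. Theoretical Properties: Thresholds and Interpretations

### 3.1 Manifold Model and Assumptions

We work in the reduced coordinates of [9, Section 3.1].

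**Assumption 1.** Condition (2) holds with $\kappa>0$ and $0<\alpha<1$. The signals are $\mathbf x_i=\sqrt\theta\,(\mathbf s_i,0,\dots,0)$, where the $\mathbf s_i$ are i.i.d. from a fixed sub-Gaussian law $\mu$ on $\mathbb R^r$ that is not supported on an affine hyperplane. The noise entries are i.i.d. and independent of the signals. Their law is fixed and sub-Gaussian, with mean zero, variance one and infinite support. With $M=\binom pL$, the limit $\varrho=\lim\sqrt{n/M}$ exists.

The support of $\mu$ may be any compact submanifold, with $\mathbb R^r$ its affine span. If $\kappa$ is not an integer, then $\varrho=0$.

**Assumption 2.** We have $f(x)=g(x^2)$ with $g(u)=\int e^{-vu}\,\pi(dv)$. The probability measure $\pi$ on $(0,\infty)$ is either $\delta_1$ or has infinite support.

By Schoenberg's theorem, every continuous radial kernel that is positive definite in all dimensions is a scale mixture of Gaussians. Assumption 2 covers the Gaussian, Laplacian, Matérn and rational quadratic kernels.

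Let $\mathcal P_k\subset L^2(\mu)$ be the space of polynomials of degree at most $k$. Define
$$\mathcal H_k=\mathcal P_k\ominus\mathcal P_{k-1},\qquad D_k=\dim\mathcal H_k.$$
If $\mu$ has infinite support, then $D_k\ge1$ for all $k$. For a polynomial $P$, its vector of *noiseless* values is $\mathbf P=n^{-1/2}(P(\mathbf s_i))_{i\le n}$.

### 3.2 Spectral Correspondence with the Noisy Integral Operator

Write $Y=(\mathbf s,\mathbf z)$ for one sample, with observation $\mathbf y$. Let $\mathcal T$ be the operator with kernel $g(|\mathbf y-\mathbf y'|^2/h_n)$ on the $L^2$ space of $Y$. Its eigenvalues are $\gamma_1\ge\gamma_2\ge\cdots\ge0$. With $u_n=2p/h_n$, define
$$\mathsf b_n=\frac{|g^{(L)}(1)|}{\sqrt{L!\,n\,p^L}},\qquad \mathsf c_n=1-\sum_{l<L}\frac{g^{(l)}(u_n)(-u_n)^l}{l!},\qquad \mathbf H=\frac{\mathbf K_n-\mathsf c_n\mathbf I}{n\mathsf b_n}.\tag{5}$$
The number $\mathsf b_n\asymp p^{-\beta_*}$ is the noise floor. Put $\tau_j=\gamma_j/\mathsf b_n$, and let $\hat\tau_j$ be the eigenvalue of $\mathbf H$ belonging to $\mathbf u_j$.

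Let $\mathsf m(\zeta)$ be the integral of $(\zeta-x)^{-1}$ against the semicircle law on $[\varrho-2,\varrho+2]$. It satisfies $\mathsf m(\zeta-\varrho-\mathsf m)=1$. Define
$$\Omega(\zeta)=\zeta-\mathsf m(\zeta),\qquad \Psi(\tau)=\tau+\frac1{\tau-\varrho},\qquad \Upsilon(\tau)=\Big(1-\frac1{(\tau-\varrho)^2}\Big)1_{\{\tau>1+\varrho\}}.$$
The map $\Psi$ is an increasing bijection from $(1+\varrho,\infty)$ to $(2+\varrho,\infty)$, with inverse $\Omega$.

**Theorem 1.** *Under Assumptions 1 and 2, the following hold almost surely.*

1. *(Eigenvalues) At most $O(n^{1-c})$ of the $\tau_j$ exceed $1+\varrho$. For every sequence $d_n=o(n)$,*
$$\max_{j\le d_n}\left|\frac{\hat\tau_j}{\Psi(\max\{\tau_j,1+\varrho\})}-1\right|\to0.\tag{6}$$
2. *(Eigenvectors) For fixed polynomials $P,Q$ in $\mathbf s$ and $\operatorname{Im}\zeta>0$,*
$$\mathbf P^\top(\zeta-\mathbf H)^{-1}\mathbf Q-\big\langle P,(\Omega(\zeta)-\mathcal T/\mathsf b_n)^{-1}Q\big\rangle\to0.\tag{7}$$
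*For every sequence $\ell_n\to\infty$,*
$$\mathbf P^\top(\zeta-\mathbf H/\ell_n)^{-1}\mathbf Q-\big\langle P,(\zeta-\mathcal T/(\ell_n\mathsf b_n))^{-1}Q\big\rangle\to0.\tag{8}$$

To interpret (7), let $\nu_\tau$ be the probability measure with Stieltjes transform $1/(\Omega(\zeta)-\tau)$. This is the spectral measure of a spiked Wigner matrix [26], shifted by $\varrho$. By Stieltjes inversion it has a density on $[\varrho-2,\varrho+2]$, positive in the interior. If $|\tau-\varrho|>1$, it also has an atom of mass $1-(\tau-\varrho)^{-2}$ at $\Psi(\tau)$. It has no other mass.

### 3.3 Phase Diagram for General Kernel Functions

We next locate the manifold within the spectrum of $\mathcal T$. The following condition keeps the eigenvalues of degree $k$ on a different scale from the noise eigenvalues:
$$i(1-\alpha)\notin\mathbb Z\quad\text{for }1\le i\le k.\tag{N}$$
It excludes finitely many $\alpha$, and it always holds when $\beta_k<1$.

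**Proposition 1.** *Suppose Assumptions 1 and 2 hold. Fix $k\ge1$ with $D_k\ge1$. The following hold almost surely.*

1. *We have $\gamma_j=o(\epsilon^k)$ for $j>Cp^{\lfloor\beta_k\rfloor}$. If $\beta_k<1$, then $\gamma_j=O(\epsilon^{k+1}+p^{-1})$ for $j>\dim\mathcal P_k$.*
2. *Under (N), there is a set $I_k=\{j_k+1,\dots,j_k+D_k\}$ such that $\gamma_j\asymp\epsilon^k$ for $j\in I_k$, while $\gamma_{j_k}\gg\epsilon^k\gg\gamma_{j_k+D_k+1}$. Here $j_k\asymp p^{\lfloor\beta_k\rfloor}$, and $j_k=\dim\mathcal P_{k-1}$ if $\beta_k<1$.*
3. *For each unit $P\in\mathcal H_k$, every subsequence of the spectral measures of $\mathcal T/\epsilon^k$ at $P$ has a further subsequence converging weakly to a probability measure on $(0,\infty)$.*

Let $\mathsf q_k(j)$ be the squared norm of the projection of $\mathbf u_j$ on $\{\mathbf P:P\in\mathcal H_k\}$. For large $n$, these overlaps sum over $j$ to $D_k$.

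**Theorem 2.** *In the setting of Proposition 1, let $d_n=o(n)$. The following hold almost surely.*

1. *(Recovery) If $\beta_k<\beta_*$, then*
$$\sum_{j\le Cp^{\lfloor\beta_k\rfloor}}\mathsf q_k(j)\to D_k,$$
*and the sum has $o(n)$ terms. Under (N), $\mathsf q_k(j)\to1$ for every $j\in I_k$.*
2. *(Transition) If $\beta_k=\beta_*$ and (N) holds, then*
$$\max_{j\in I_k}|\mathsf q_k(j)-\Upsilon(\tau_j)|\to0,\qquad \sum_{j\le d_n,\ j\notin I_k}\mathsf q_k(j)\to0.$$
3. *(Loss) If $\beta_k>\beta_*$, then $\sum_{j\le d_n}\mathsf q_k(j)\to0$. If also $\varrho\le1$, then $\max_{j\le n}\mathsf q_k(j)\to0$.*

For $\kappa\le1$, the threshold for degree $k$ is $\theta\asymp p\,(np)^{-1/(2k)}$. At $k=1$ this is the threshold $\sqrt{p/n}$ of principal component analysis. Above it, $\mathbf u_2,\dots,\mathbf u_{r+1}$ give an affine copy of the noiseless sample, with vanishing relative mean square error. As $k\to\infty$, the critical exponents increase to $\alpha=1$, where the theory of [9] begins.

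**Remark 1.** Suppose $\kappa<1$ and $\beta_k<\beta_*<\beta_{k+1}$. By (6) and Proposition 1, exactly $\dim\mathcal P_k$ eigenvalues of $\mathbf H$ exceed $2+\delta$, for any fixed $\delta>0$ and large $n$. The number of outliers is therefore a value of the affine Hilbert function of the Zariski closure of the manifold. It is $2k+1$ for a circle, and $\binom{k+2}2$ for a plane curve that lies on no algebraic curve.

### 3.4 Exact Constants for the Gaussian Kernel

Let $\mathcal S_k$ be the compression to $\mathcal H_k$ of the operator with kernel $\langle\mathbf s,\mathbf s'\rangle^k/k!$. It is positive definite, because no nonzero element of $\mathcal H_k$ is orthogonal to all monomials of degree $k$. Let $\varsigma_1\ge\dots\ge\varsigma_{D_k}$ be its eigenvalues, with orthonormal eigenfunctions $P_1,\dots,P_{D_k}$.

**Theorem 3.** *Suppose Assumption 1 holds, $f(x)=e^{-x^2}$, and*
$$\epsilon^k\sqrt{L!\,n\,p^L}\to\vartheta\in(0,\infty).$$
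*The following hold almost surely for $1\le i\le D_k$.*

1. *The spectral measure of $\mathbf H$ at $\mathbf P_i$ converges weakly to $\nu_{\vartheta\varsigma_i}$. In particular, its limit has an atom above the bulk if and only if $\vartheta\varsigma_i>1+\varrho$.*
2. *Suppose (N) holds or $\kappa=1$; in the latter case put $j_k=\dim\mathcal P_{k-1}$. If $\vartheta\varsigma_i>1+\varrho$, then*
$$\hat\tau_{j_k+i}\to\Psi(\vartheta\varsigma_i),\qquad \sum_{i':\,\varsigma_{i'}=\varsigma_i}\langle\mathbf u_{j_k+i},\mathbf P_{i'}\rangle^2\to1-\frac1{(\vartheta\varsigma_i-\varrho)^2}.$$

**Example.** For the uniform law on the unit circle, $\mathcal H_k$ consists of the Fourier modes of frequency $k$, and $\varsigma_1=\varsigma_2=1/(2^kk!)$. When $n=p$, frequency $k\ge2$ emerges at
$$\theta=2\,(2\cdot k!)^{1/k}\,p^{1-1/k}.$$
When $n\asymp p^{3/2}$ and $\alpha=0.6$, frequencies 1 and 2 occupy $\mathbf u_2,\dots,\mathbf u_5$. Frequencies 3 and 4 are also recovered consistently, each by two eigenvectors whose index is of order $p$. No single eigenvector retains a fixed frequency $k\ge5$.

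### 3.5 Proof Strategy and Novelty

We write $\mathbf H$ as a bulk matrix $\mathbf W$, built from degree-$L$ products of noise coordinates, plus a perturbation of rank $O(n^{1-c})$. The perturbation may have polynomially large norm. It contains the signal and all noise features of lower degree. We never bound it. Instead, we show that the resolvent of $\mathbf W$ is asymptotically scalar on its entire range. This yields relative errors, so large noise eigenvalues do not obscure small signal eigenvalues.

Quadratic forms in tensor features concentrate [4], but more slowly than the local law of [14] requires. We use a matrix Efron–Stein inequality in its place. We also need the spectral edge of a projected tensor matrix, with high probability. Lemma A.3 derives it by a short contraction argument, in place of the path counting used for the unprojected matrix in [19].

Finally, we compare $\mathcal T$ from both sides with a tensor product of a signal operator and a noise operator. The eigenvalue scales of the first are determined by degree and by order of vanishing on the manifold. Those of the second are constrained by permutation symmetry.

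---

# Supplement

## A. Preliminary Results

### A.1 Concentration Inequalities

Let $\mathcal V$ be the space of polynomials in $Y$ of degree at most a fixed number. Write $\mathbb E_i$ for expectation over $Y_i$ alone. We use three published inequalities.

**(H) Hypercontractivity** [25, Section 3]. If $F$ is a polynomial of bounded degree in one or two independent copies of $Y$, then $\|F\|_{L^q}\le C_q\|F\|_{L^2}$, with $C_q$ independent of $p$. By Minkowski's inequality, the same holds for the Euclidean norm of a vector of such polynomials.

**(R) Matrix Rosenthal inequality** [6, Theorem A.1]. For independent vectors $\mathbf v_i\in\mathbb R^d$, the $L^q$ norm of $\|\sum_i\mathbf v_i\mathbf v_i^\top\|$ is at most
$$2\Big\|\sum_i\mathbb E\mathbf v_i\mathbf v_i^\top\Big\|+C(q+\log d)\,\Big\|\max_i|\mathbf v_i|^2\Big\|_{L^q}.$$

**(ES) Matrix Efron–Stein inequality** [27, Theorem 4.2]. Let $\mathbf X$ and $\boldsymbol\Delta_i$ be Hermitian functions of $Y_1,\dots,Y_n$, where $\mathbf X-\boldsymbol\Delta_i$ does not depend on $Y_i$. For each integer $q\ge1$,
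$$\mathbb E\operatorname{tr}(\mathbf X-\mathbb E\mathbf X)^{2q}\le C_q\,\mathbb E\operatorname{tr}\Big(\sum_i(\boldsymbol\Delta_i^2+\mathbb E_i\boldsymbol\Delta_i^2)\Big)^q.$$
By Hermitian dilation, for complex symmetric matrices of size at most $n$,
$$\Big\|\sum_i\boldsymbol\Delta_i\boldsymbol\Delta_i^*\Big\|+\Big\|\sum_i\mathbb E_i\boldsymbol\Delta_i\boldsymbol\Delta_i^*\Big\|\prec a^2\quad\Longrightarrow\quad\|\mathbf X-\mathbb E\mathbf X\|\prec a.$$

For a kernel $A$, let $[A]$ be the matrix $(A(Y_i,Y_j)1_{\{i\ne j\}})$. Bounds of the following kind appear in [18, 22].

**Lemma A.1.** *Let $A\in\mathcal V\otimes\mathcal V$ be symmetric.*

1. *$A(Y_1,Y_1)\prec\sqrt{\operatorname{rank}A}\,\|A\|_{\rm HS}$.*
2. *$\|[A]\|\prec\sqrt n\|A\|_{\rm HS}+n\|A\|$.*
3. *If $F_1,\dots,F_N\in\mathcal V$ are orthonormal, $N\le n$, and $\boldsymbol\Phi=(F_a(Y_i)/\sqrt n)_{i,a}$, then $\|\boldsymbol\Phi^\top\boldsymbol\Phi-\mathbf I\|\prec\sqrt{N/n}$.*

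*Proof.* For part 1, diagonalize $A$ and apply (H) to each eigenfunction.

For part 2, note that $[A]$ is four times the average of its $S\times S^c$ blocks over all $S\subset\{1,\dots,n\}$. It suffices to bound one block. Given the samples in $S^c$, its rows are independent, with squared norms $O_\prec(n\|A\|_{\rm HS}^2)$. The second moment matrix of a row is the Gram matrix of the functions $A(\cdot,Y_j)$, $j\in S^c$. By (R) in the space $\mathcal V$, this Gram matrix has norm $O_\prec(n\|A\|^2+\|A\|_{\rm HS}^2)$. Applying (R) to the rows proves the claim.

For part 3, let $\boldsymbol\phi_i$ be the rows of $\boldsymbol\Phi$. By (H), $|\boldsymbol\phi_i|^2\prec N/n$ and $\|\mathbb E|\boldsymbol\phi_i|^2\boldsymbol\phi_i\boldsymbol\phi_i^\top\|\le CN/n^2$. By (R), $\|\boldsymbol\Phi\|\prec1$. Apply (ES) with $\boldsymbol\Delta_i=\boldsymbol\phi_i\boldsymbol\phi_i^\top$. ∎

### A.2 Resolvent of the Bulk Matrix

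From here to the end of Section B.1, $\varrho$ stands for $\sqrt{n/M}$ rather than its limit. This is harmless, because $\mathsf m,\Omega,\Psi$ are continuous in $\varrho$.

The $M$ functions $z_S=\prod_{a\in S}z_a$ with $|S|=L$ are orthonormal. Let $\Pi(Y,Y')=\sum_Sz_Sz'_S$ be the projection on their span $\mathcal E$. Fix a subspace $\mathcal U\subset\mathcal V$ of dimension $N\le n^{1-c}$, and form $\boldsymbol\Phi$ from an orthonormal basis of it. Let $\Pi'$ be the projection on $\mathcal E\cap\mathcal U^\perp$, so that $\Pi-\Pi'$ is a projection of rank at most $N$. Define
$$\mathbf W=\frac{[\Pi']}{\sqrt{nM}}=\begin{pmatrix}0&\mathbf w^\top\\ \mathbf w&\mathbf W'\end{pmatrix},\qquad \mathbf G=(\zeta-\mathbf W)^{-1},\qquad \mathbf G'=(\zeta-\mathbf W')^{-1}.$$
Lemma A.1 gives $\|\mathbf W\|\prec1$. Since $\Pi'$ is a projection that annihilates $\mathcal U$,
$$\mathbb E_1\mathbf w\mathbf w^\top=\frac{\mathbf D+\varrho\mathbf W'}n,\qquad \mathbb E_1\boldsymbol\phi_1\mathbf w^\top=0,\tag{9}$$
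where $\mathbf D=\operatorname{diag}(\Pi'(Y_j,Y_j)/M)_{j\ge2}$. The variable $\Pi(Y,Y)/M$ has mean one and variance $O(1/p)$. By (H) and Lemma A.1, $\|\mathbf D-\mathbf I\|\prec p^{-1/2}+N/M\prec n^{-c}$.

**Lemma A.2.** *Let $\eta=\operatorname{Im}\zeta>0$.*

1. *Uniformly in $\zeta$, each of $\mathbf w^\top\mathbf G'\mathbf w-\mathsf m$, $G_{11}-1/\Omega$ and $n^{-1}\operatorname{tr}\mathbf G-1/\Omega$ is $O_\prec\big(n^{-c}(|\zeta|+\eta^{-1})^C\big)$.*
2. *For fixed $\zeta$, $\|\boldsymbol\Phi^\top\mathbf G\boldsymbol\Phi-\mathbf I/\Omega\|\prec n^{-c}$.*

*Proof.* **Quadratic forms.** Let $\mathbf A$ be a complex symmetric function of $Y_2,\dots,Y_n$ with $\|\mathbf A\|\le1$. We claim that
$$\mathbf w^\top\mathbf A\mathbf w-\mathbb E_1\mathbf w^\top\mathbf A\mathbf w\prec n^{-c}.\tag{10}$$
Replacing $\Pi'$ by $\Pi$ changes $\mathbf w$ by $O_\prec(\sqrt{N/M})$ in norm, so we may make this replacement. Then $w_j=\sigma_L/\sqrt{nM}$, where $\sigma_l$ is the $l$th elementary symmetric polynomial of $(z_{1a}z_{ja})_{a\le p}$. Let $\sigma_l^{(a)}$ omit coordinate $a$. Both are $O_\prec(p^{l/2})$ by (H).

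The Jacobian $\mathbf J=(\partial w_j/\partial z_{1a})$ has entries
$$J_{ja}=\frac{z_{ja}\sigma_{L-1}^{(a)}}{\sqrt{nM}}=\frac{z_{ja}\sigma_{L-1}}{\sqrt{nM}}-\frac{z_{1a}z_{ja}^2\sigma^{(a)}_{L-2}}{\sqrt{nM}},$$
where the last term is absent if $L=1$. By (R), the matrix $(z_{ja})$ has squared norm $O_\prec(n+p)$. Use this for the first term and the Frobenius norm for the second. This gives $\|\mathbf J\|^2\prec n^{-1}+p^{-1}$. Each column of $\mathbf J$ has squared norm $O_\prec(p^{-1})$.

Resampling $z_{1a}$ changes $\mathbf w$ by the increment times the $a$th column of $\mathbf J$. The scalar Efron–Stein inequality therefore bounds the conditional variance of $\mathbf w^\top\mathbf A\mathbf w$ by $O_\prec(n^{-1}+p^{-1}+p\cdot p^{-2})$. Applying (H) in $Y_1$ proves (10).

**Part 1.** Write $\approx$ for equality up to the stated error, and put $\Sigma=\mathbf w^\top\mathbf G'\mathbf w$. Deleting one sample changes $\operatorname{tr}\mathbf G$ by $O(1/\eta)$. Hence $n^{-1}\operatorname{tr}\mathbf G\approx\mathbb EG_{11}$, by bounded differences and exchangeability. By (9) and (10),
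$$\Sigma\approx(1+\varrho\zeta)\,n^{-1}\operatorname{tr}\mathbf G-\varrho.$$
Thus $\Sigma\approx\bar\Sigma:=\mathbb E\Sigma$. The Schur formula $G_{11}=1/(\zeta-\Sigma)$ now gives $\bar\Sigma(\zeta-\varrho-\bar\Sigma)\approx1$.

The exact equation has roots $\mathsf m$ and $\zeta-\varrho-\mathsf m$. The second has imaginary part at least $\eta$, whereas $\operatorname{Im}\bar\Sigma\le0$. So $\bar\Sigma\approx\mathsf m$, and all three estimates follow.

**Part 2.** Let $\mathbf X=\boldsymbol\Phi^\top\mathbf G\boldsymbol\Phi$, and let $\boldsymbol\Phi'$ be $\boldsymbol\Phi$ without its first row. Block inversion gives
$$\mathbf X=\boldsymbol\Phi'^\top\mathbf G'\boldsymbol\Phi'+G_{11}\mathbf v_1\mathbf v_1^\top,\qquad \boldsymbol\Phi^\top\mathbf G\mathbf e_1=G_{11}\mathbf v_1,$$
where $\mathbf v_1=\boldsymbol\phi_1+\boldsymbol\Phi'^\top\mathbf G'\mathbf w$. Define $\mathbf v_i$ likewise, and put $\boldsymbol\Delta_i=G_{ii}\mathbf v_i\mathbf v_i^\top$.

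By (9), $\|\mathbb E_i\mathbf v_i\mathbf v_i^*\|\prec1/n$. The entries of $\mathbf v_i$ are polynomials of bounded degree in $Y_i$. So (H) gives $|\mathbf v_i|^2\prec N/n$ and $\|\mathbb E_i\boldsymbol\Delta_i\boldsymbol\Delta_i^*\|\prec N/n^2$. Moreover,
$$\sum_i\boldsymbol\Delta_i\boldsymbol\Delta_i^*\preceq\max_i|\mathbf v_i|^2\;\boldsymbol\Phi^\top\mathbf G\mathbf G^*\boldsymbol\Phi.$$
By (ES), $\|\mathbf X-\mathbb E\mathbf X\|\prec\sqrt{N/n}$.

Exchangeability gives $\mathbb E\mathbf X=n\mathbb E[G_{11}\boldsymbol\phi_1\mathbf v_1^\top]$, and (9) gives $n\mathbb E[\boldsymbol\phi_1\mathbf v_1^\top]=\mathbf I$. The inner products of $\boldsymbol\phi_1$ and $\mathbf v_1$ with deterministic unit vectors are uniformly $O_\prec(n^{-1/2})$. Part 1 therefore yields $\|\mathbb E\mathbf X-\mathbf I/\Omega\|\prec n^{-c}$. ∎

### A.3 Edge of the Bulk Matrix

**Lemma A.3.** *For fixed $x_2>2+\lim\varrho$, we have $\|\mathbf W\|\le x_2$ with high probability.*

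*Proof.* Fix $2+\lim\varrho<x_0<x_1<x_2$. Let $\nu$ be the spectral measure of $\mathbf W'$ at $\mathbf w$. Define
$$\mathbf w_+=1_{\{|\mathbf W'|>x_0\}}\mathbf w,\qquad \Sigma_0(x)=\int_{|\lambda|\le x_0}\frac{\nu(d\lambda)}{x-\lambda}.$$

**Step 1: a good event.** Take $\eta=n^{-c_1}$ with $c_1$ small. For $x_0\le|x|\le\eta^{-1/2}$ we have $|\operatorname{Im}\mathsf m(x+\mathrm i\eta)|\le C\eta$. Lemma A.2 then gives $\nu([x-\eta,x+\eta])\prec\eta^2$. Summing over $O(\eta^{-3/2})$ intervals and using $\|\mathbf W\|\prec1$, we obtain $|\mathbf w_+|^2\prec\eta^{1/2}$.

Convergence of Stieltjes transforms implies vague convergence. Lemma A.2 therefore also shows that $\sup_{|x|\ge x_1}|\Sigma_0(x)-\mathsf m(x)|$ is below any fixed positive number with high probability.

For $x\ge x_1$, the identity $x=\Psi(\Omega(x))$ gives
$$\frac{1+\varrho x}{\Omega(x)^2}=\frac{\varrho+(\Omega(x)-\varrho)^{-1}}{\Omega(x)}\le\frac{\varrho+1}{\Omega(x_1)}<1.$$
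Also $|\Omega(-x)|\ge\Omega(x)$. Hence there are a constant $\delta\in(0,1)$ and a high-probability event $\mathcal G$ on which
$$|\mathbf w_+|\le n^{-c},\qquad \|\mathbf D\|\le1+\delta,\qquad 1+\varrho|x|\le(1-\delta)^2\big(x-\Sigma_0(x)\big)^2\ \text{ for }|x|\ge x_1.\tag{11}$$

**Step 2: a deterministic inequality.** Work on $\mathcal G$, and regard $\mathbf w_+$ as a vector in $\mathbb R^n$ with first entry zero. Suppose $\mathbf W\mathbf v=x\mathbf v$, with $\mathbf v=(v_1,\mathbf v')$ and $|x|\ge x_1$. Then $xv_1=\mathbf w^\top\mathbf v'$ and $(x-\mathbf W')\mathbf v'=v_1\mathbf w$. Solving the second equation on the spectral subspace $|\mathbf W'|\le x_0$ gives
$$\big(x-\Sigma_0(x)\big)v_1=\langle\mathbf w_+,\mathbf v\rangle.\tag{12}$$

Put $q=\lceil\log^2n\rceil$ and $\varphi(x)=x^{2q}(1+\varrho|x|)$. Define $A=\varphi(\mathbf W)_{11}^{1/2}$ and $B=|\mathbf W'^q\mathbf w_+|$. Expanding in the eigenvectors of $\mathbf W$ and using (11) and (12),
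$$A\le Cx_1^q+(1-\delta)\,|\mathbf W^q\mathbf w_+|.$$
Telescoping the difference between the powers of $\mathbf W$ and $0\oplus\mathbf W'$ gives
$$\mathbf W^q\mathbf w_+=\mathbf W'^q\mathbf w_++\sum_{j=0}^{q-1}\big(\mathbf w_+^\top\mathbf W'^j\mathbf w_+\big)\,\mathbf W^{q-1-j}\mathbf e_1.$$
By Hölder's inequality, $|\mathbf W'^j\mathbf w_+|\le B^{j/q}$ and $|\mathbf W^j\mathbf e_1|\le A^{j/q}$ for $j\le q$. So the sum has norm at most $qn^{-c}(1+A+B)$. It follows that $A\le Cx_1^q+(1-\delta+o(1))B$. For large $n$ this implies
$$A^2\le Cx_1^{2q}+(1-\delta)B^2.\tag{13}$$

**Step 3: contraction.** Let $Z=\operatorname{tr}\varphi(\mathbf W)$ and $Z'=\operatorname{tr}\varphi(\mathbf W')$. Cauchy interlacing gives $Z'\le Z$. The event $\|\mathbf D\|\le1+\delta$ does not depend on $Y_1$. On it, (9) gives
$$\mathbb E_1B^2\le\mathbb E_1|\mathbf W'^q\mathbf w|^2\le(1+\delta)Z'/n.$$
Set $\mathsf R=\mathbb E[Z/(x_2^{2q}+Z)]$. By exchangeability, $\mathsf R=n\mathbb E[A^2/(x_2^{2q}+Z)]$. Use (13) on $\mathcal G$ and $A^2\le Z$ on its complement:
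$$\mathsf R\le n\mathbb P(\mathcal G^c)+Cn\Big(\frac{x_1}{x_2}\Big)^{2q}+(1-\delta^2)\,\mathbb E\frac{Z'}{x_2^{2q}+Z'}.$$
The last expectation is at most $\mathsf R$. Thus $\mathsf R$ is smaller than any power of $1/n$. Finally, $\mathbb P(\|\mathbf W\|>x_2)\le2\mathsf R$. ∎

## B. Proof of Main Theoretical Results

### B.1 Spectral Correspondence: Proof of Theorem 1

Let $c_0=\frac12\min\{1-\alpha,\frac12\}$. All squared distances equal $2p(1+O_\prec(p^{-2c_0}))$. With high probability, the bandwidth therefore satisfies
$$|2p/h-1|\le p^{-c_0}.\tag{14}$$
We first take a deterministic $h$ in this range and put $t=2/h$. All estimates are uniform in $h$.

**Step 1: expansion of the kernel.** Let $\mathbf z_\parallel$ denote the first $r$ noise coordinates. Then $|\mathbf y-\mathbf y'|^2/h=1+\Xi-t\langle\mathbf z,\mathbf z'\rangle$, where
$$\Xi=\frac{\theta|\mathbf s-\mathbf s'|^2+2\sqrt\theta\,\langle\mathbf s-\mathbf s',\mathbf z_\parallel-\mathbf z'_\parallel\rangle+|\mathbf z|^2+|\mathbf z'|^2}h-1.$$
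The kernel $\Xi$ has bounded rank. For independent samples, $\Xi\prec p^{-c_0}$ and $t\langle\mathbf z,\mathbf z'\rangle\prec p^{-1/2}$. Since $g$ is bounded and is smooth near $1$,
$$\mathcal T(Y,Y')=\sum_{i+l\le J}\frac{g^{(i+l)}(1)}{i!\,l!}\,\Xi^i\big(-t\langle\mathbf z,\mathbf z'\rangle\big)^l+O_\prec(p^{-c_0J}).$$
For a large fixed $J$, the remainder changes $\mathcal T/\mathsf b_n$ and $\mathbf H$ by $O_\prec(n^{-1})$ in operator norm. We drop it.

Now $\langle\mathbf z,\mathbf z'\rangle^L/L!$ is the sum of $\Pi$ and $O(p^{L-1})$ rank-one terms with a repeated coordinate. Let $\mathsf b_nR$ collect these repeated-coordinate parts of the term $(i,l)=(0,L)$, together with all terms with $l<L$. The remaining terms with $(i,l)\ne(0,L)$ are $O_\prec(p^{-L/2-c_0})$. Since $(-1)^Lg^{(L)}(1)>0$ and $\kappa>L-1$, for a small $c>0$ we have
$$\mathcal T/\mathsf b_n=R+\varrho\Pi+E,\qquad \operatorname{rank}R\le n^{1-c},\qquad \|E\|_{\rm HS}\le n^{1/2-c}.$$
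Here $E$ also absorbs the relative error $O(p^{-c_0})$ in the coefficient of $\Pi$.

On the diagonal, $1+\Xi=t|\mathbf z|^2=2p/h+O_\prec(p^{-1/2})$. The repeated-coordinate terms contribute $O_\prec(p^{-1})$ there. Hence $\mathsf b_nR(Y,Y)=1-\mathsf c_n+O_\prec(p^{-1/2})$. Because $n\mathsf b_n\asymp p^{(\kappa-L)/2}$ and $\kappa-L>-1$,
$$R(Y_i,Y_i)/n=H_{ii}+O_\prec(n^{-c}).\tag{15}$$

**Step 2: orthogonal decomposition.** Let $E_0$ be the best approximation of $E$ of rank at most $\lceil n^{1-c}\rceil$. Then $\|E-E_0\|\le n^{-c/2}$. Let $\mathcal U_0$ be spanned by $P$, $Q$ and the ranges of $R$ and $E_0$. Put
$$\mathcal U=\Pi\,\mathcal U_0\oplus(I-\Pi)\,\mathcal U_0,$$
and use the notation of Section A.2. The operator $\Lambda=R+E_0+\varrho(\Pi-\Pi')$ has range in $\mathcal U$, and we identify it with its matrix there.

By Lemma A.1, both $\|[E-E_0]\|/n$ and the diagonal entries of $(\Lambda-R)/n$ are $O_\prec(n^{-c})$. Together with (15), this gives
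$$\mathcal T/\mathsf b_n=\Lambda+\varrho\Pi'+O(n^{-c}),\qquad \mathbf H=\mathbf H_0+O_\prec(n^{-c}),\qquad \mathbf H_0=\boldsymbol\Phi\Lambda\boldsymbol\Phi^\top+\mathbf W.\tag{16}$$
The errors are in operator norm, and $\Lambda\Pi'=0$. In particular, at most $\dim\mathcal U=O(n^{1-c})$ of the $\tau_j$ exceed $1+\varrho$.

**Step 3: eigenvectors.** With $\mathbf X(\zeta)=\boldsymbol\Phi^\top\mathbf G\boldsymbol\Phi$, the resolvent identity gives
$$\boldsymbol\Phi^\top(\zeta-\mathbf H_0)^{-1}\boldsymbol\Phi=\big(\mathbf X(\zeta)^{-1}-\Lambda\big)^{-1}.$$
By Lemma A.2, $\mathbf X^{-1}=\Omega\mathbf I+o(1)$ with high probability. Since $\operatorname{Im}\Omega\ge\operatorname{Im}\zeta$, the right side equals $(\Omega-\Lambda)^{-1}+o(1)$, however large $\Lambda$ is. As $P,Q\in\mathcal U$, (16) gives (7).

For (8), Lemma A.3 gives $\|\mathbf W\|/\ell_n\to0$. Repeat the calculation with $\mathbf W$ replaced by $0$ and $\Lambda$ by $\Lambda/\ell_n$, using $\boldsymbol\Phi^\top\boldsymbol\Phi=\mathbf I+o(1)$.

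**Step 4: eigenvalues.** Fix a small $\delta>0$. With high probability,
$$\sup_{x\ge2+\varrho+\delta}\|\Omega(x)\mathbf X(x)-\mathbf I\|\le\delta.\tag{17}$$
Indeed, Lemma A.3 makes $\mathbf X$ uniformly Lipschitz near this half-line. On a bounded interval, apply Lemma A.2 at finitely many nearby nonreal points. For large $x$, use $\|x(x-\mathbf W)^{-1}-\mathbf I\|=O(1/x)$ and $\Omega(x)/x\to1$.

For $x$ on this half-line, $\mathbf G$ is positive definite, and $x-\mathbf H_0$ is congruent to $\mathbf I-\mathbf G^{1/2}\boldsymbol\Phi\Lambda\boldsymbol\Phi^\top\mathbf G^{1/2}$. So the number of eigenvalues of $\mathbf H_0$ above $x$ equals the number of eigenvalues of $\mathbf X^{1/2}\Lambda\mathbf X^{1/2}$ above $1$. By (17) and the min–max principle,
$$\#\Big\{j:\lambda_j(\Lambda)>\frac{\Omega(x)}{1-\delta}\Big\}\le\#\{j:\lambda_j(\mathbf H_0)>x\}\le\#\Big\{j:\lambda_j(\Lambda)>\frac{\Omega(x)}{1+\delta}\Big\}.$$
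On $[1+\varrho,\infty)$, the map $\Psi$ is 1-Lipschitz and $\Psi(\tau)\ge\tau$. Since $\delta$ is arbitrary, (16) now proves (6) with $\hat\tau_j$ replaced by $\max\{\hat\tau_j,2+\varrho\}$.

By Lemma A.2, the empirical spectral law of $\mathbf W$ converges to $\nu_0$. This measure charges every left neighborhood of $2+\varrho$. Since $\mathbf H_0-\mathbf W$ has rank $o(n)$, we get $\hat\tau_{d_n}\ge2+\varrho-o(1)$. This proves (6).

**Step 5: the selected bandwidth.** Each conclusion holds with high probability up to any fixed tolerance. It therefore holds simultaneously on a grid of mesh $n^{-C}$ in the range (14). Since $\sup_u|ug'(u)|\le1$, for large $C$ both $\mathbf H$ and $\mathcal T/\mathsf b_n$ change by $o(1)$ in norm between neighboring grid points. The conclusions thus hold at $h_n$. The Borel–Cantelli lemma gives almost sure convergence. ∎

### B.2 Spectrum of the Noisy Integral Operator: Proof of Proposition 1

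The argument is deterministic and applies to any sequence of bandwidths satisfying (14).

**Step 1: comparison with a tensor product.** Write $\mathbf z=(\mathbf z_\parallel,\mathbf z_\perp)$ and $\bar p=p-r$. Define
$$\tilde{\mathbf s}=\mathbf s+\theta^{-1/2}\mathbf z_\parallel,\qquad \mathbf a=\sqrt{t\theta}\,\tilde{\mathbf s},\qquad \xi=|\mathbf z_\perp|^2/\bar p-1.$$
Then $t\theta\sim\epsilon$, $t\bar p\to1$, and
$$\frac{|\mathbf y-\mathbf y'|^2}h=t\bar p\Big(1+\frac{\xi+\xi'}2\Big)+\frac{|\mathbf a-\mathbf a'|^2}2-t\langle\mathbf z_\perp,\mathbf z_\perp'\rangle.$$
Expand the kernel to degree $J$ separately in each of $\mathbf a,\mathbf a',\xi,\xi'$ and $t\langle\mathbf z_\perp,\mathbf z_\perp'\rangle$. All five are $O_\prec(p^{-c})$. For a large fixed $J>k$, the resulting kernel $\tilde{\mathcal T}$ satisfies $\|\mathcal T-\tilde{\mathcal T}\|\le\epsilon^{k+1}$.

Let $\mathbf M(Y)$ be the vector of monomials $\mathbf a^{\mathbf i}\xi^m$ with $|\mathbf i|,m\le J$, where $|\mathbf i|$ is the degree of the multi-index $\mathbf i$. Then
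$$\tilde{\mathcal T}(Y,Y')=\sum_{|\mathbf j|\le J}\frac{t^{|\mathbf j|}}{\mathbf j!}\,\mathbf z_\perp^{\mathbf j}(\mathbf z_\perp')^{\mathbf j}\;\mathbf M(Y)^\top\mathbf C_{|\mathbf j|}\mathbf M(Y'),$$
$$\mathbf C_l=\int v^le^{-vt\bar p}\;\mathbf N(v)\otimes\mathbf e(v)\mathbf e(v)^\top\,\pi(dv).$$
Here $\mathbf e(v)=((-vt\bar p/2)^m/m!)_{m\le J}$, and $\mathbf N(v)$ is the matrix of Taylor coefficients of $e^{-v|\mathbf a-\mathbf a'|^2/2}$.

The matrix $\mathbf N(v)$ is positive definite, because it is congruent to $\operatorname{diag}(v^{|\mathbf i|}/\mathbf i!)$ through a unit triangular matrix. If $\pi$ has infinite support, then $\mathbf C_l$ converges to a positive definite matrix. Indeed, a nonzero null vector of the limit would give a nonzero polynomial in $v$ vanishing on that support. If $\pi=\delta_1$, then $\mathbf C_l$ is comparable to $\mathbf I\otimes\mathbf e(1)\mathbf e(1)^\top$. In both cases
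$$c\,\mathcal A\otimes\mathcal B\preceq\tilde{\mathcal T}\preceq C\,\mathcal A\otimes\mathcal B,\tag{18}$$
where
$$\mathcal A=\sum_{|\mathbf i|\le J}\epsilon^{|\mathbf i|}(\tilde{\mathbf s}^{\mathbf i})^{\otimes2},\qquad \mathcal B=\sum_{\psi\in\mathcal F}\sum_{|\mathbf j|\le J}\bar p^{-|\mathbf j|}(\psi\,\mathbf z_\perp^{\mathbf j})^{\otimes2}.$$
In the first case $\mathcal F=\{1,\xi,\dots,\xi^J\}$. In the second, $\mathcal F$ consists of a single polynomial in $\xi$, which tends to $1$ in every $L^q$.

**Step 2: the signal factor.** The nonzero eigenvalues of $\mathcal A$ are the nonzero generalized eigenvalues of the form $\|Q(\tilde{\mathbf s})\|^2$ relative to $\sum_{\mathbf i}\epsilon^{-|\mathbf i|}Q_{\mathbf i}^2$. Here $Q$ ranges over formal polynomials of degree at most $J$, with coefficients $Q_{\mathbf i}$. The monomials in $\mathbf z_\parallel$ are linearly independent, since the noise has infinite support. Taylor's formula therefore gives
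$$\|Q(\tilde{\mathbf s})\|^2\asymp\sum_{\mathbf i}\theta^{-|\mathbf i|}\|\partial^{\mathbf i}Q\|_{L^2(\mu)}^2.$$

Let $\operatorname{ord}Q$ be the least $|\mathbf i|$ for which $\partial^{\mathbf i}Q\ne0$ in $L^2(\mu)$. Any two flags in a finite-dimensional space have a common adapted basis. Choose such a basis $(Q_a)$ for the flags $\{\deg\le i\}$ and $\{\operatorname{ord}\ge l\}$, and write $Q=\sum_ac_aQ_a$. Fixed semidefinite forms with the same null space are comparable. Thus
$$\sum_{|\mathbf i|\ge i}Q_{\mathbf i}^2\asymp\sum_{\deg Q_a\ge i}c_a^2,\qquad \sum_{|\mathbf i|\le l}\|\partial^{\mathbf i}Q\|_{L^2(\mu)}^2\asymp\sum_{\operatorname{ord}Q_a\le l}c_a^2.$$
Multiply these by $\epsilon^{-i}$ and $\theta^{-l}$ respectively, and sum over $i$ and $l$. Both original forms are then comparable to diagonal forms in $(c_a)$. By min–max, the nonzero eigenvalues of $\mathcal A$ have the orders
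$$\epsilon^{\deg Q_a}\theta^{-\operatorname{ord}Q_a}=\epsilon^ip^{-l},\qquad (i,l)=(\deg Q_a-\operatorname{ord}Q_a,\ \operatorname{ord}Q_a).$$

The label $(i,0)$ occurs exactly $D_i$ times for $i\le J$. No label $(0,l)$ with $l\ge1$ occurs. Otherwise some derivative of $Q_a$ would be a nonconstant affine function vanishing on the support of $\mu$.

**Step 3: the noise factor.** We claim that each nonzero eigenvalue of $\mathcal B$ has order $p^{-l}$ for an integer $l\ge0$. Exactly one has $l=0$, and for $l\le J$ the number with exponent at most $l$ has order $p^l$.

If $\pi=\delta_1$, (H) gives $\|\psi F\|\sim\|F\|$ uniformly over polynomials $F$ of degree at most $J$. For this claim we may therefore replace $\mathcal F$ by $\{1\}$. In either case, the nonzero eigenvalues are then those of the matrix
$$\boldsymbol\Gamma=\Big(\bar p^{-|\mathbf j|}\,\mathbb E\big[\xi^{m+m'}\mathbf z_\perp^{\mathbf j+\mathbf j'}\big]\Big)_{(m,\mathbf j),(m',\mathbf j')}.$$
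Its entries are rational in $\bar p$. It is invariant under permutations of the $\bar p$ coordinates, and it is similar to a positive semidefinite matrix.

For $\bar p\ge3J$, the invariant matrices form a unital algebra of fixed dimension. The indicators of orbits of index pairs form a basis, whose structure constants are polynomials in $\bar p$. Left multiplication by $\boldsymbol\Gamma$ is thus a matrix of fixed size with entries rational in $\bar p$. It has the same minimal polynomial as $\boldsymbol\Gamma$, and hence the same set of eigenvalues.

Let $\sigma_i$ be the elementary symmetric functions of the eigenvalues of this fixed-size matrix. They are rational in $\bar p$. Since the eigenvalues are nonnegative, the $i$th largest is either zero or comparable to $\sigma_i/\sigma_{i-1}$. So each nonzero eigenvalue has the order of an integer power of $p$, from a fixed finite list.

To count them, note first that $\mathcal B\succeq\bar p^{-l}\sum_{|S|=l}z_S^{\otimes2}$, where $S$ ranges over sets of coordinates of $\mathbf z_\perp$. This gives at least $\binom{\bar p}l$ eigenvalues of size at least $\bar p^{-l}$.

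For the converse, let $\chi_{\mathbf j}$ be the product orthonormal polynomials of $\mathbf z_\perp$. Each $\mathbf z_\perp^{\mathbf j}$ is a combination, with bounded coefficients, of the boundedly many $\chi_{\mathbf j'}$ with $\mathbf j'\le\mathbf j$. Each $\mathbf j'$ lies below $O(p^{l-|\mathbf j'|})$ multi-indices of degree $l$. Hence
$$\langle F,\mathcal BF\rangle\le C\sum_{\psi\in\mathcal F}\sum_{|\mathbf j|\le J}p^{-|\mathbf j|}\langle\psi F,\chi_{\mathbf j}\rangle^2.\tag{19}$$
On the range of $\mathcal B$, (H) gives $\|\psi F\|\le C\|F\|$. If $F$ is orthogonal to the $O(p^l)$ functions $\psi\chi_{\mathbf j}$ with $|\mathbf j|\le l$, Bessel's inequality bounds (19) by $Cp^{-l-1}\|F\|^2$. Finally, $\|\xi^m\|^2=O(1/p)$ for $m\ge1$, so (19) is always at most $C\langle F,1\rangle^2+C\|F\|^2/p$. This proves the claim.

**Step 4: conclusion.** By (18), the nonzero eigenvalues of $\tilde{\mathcal T}$ have the orders $\epsilon^ip^{-l}$ obtained by multiplying the two lists. For $i\le J$, the label $(i,0)$ occurs exactly $D_i$ times. For $l\le J$, each label $(i,l)$ occurs $O(p^l)$ times, and the number of labels $(0,l)$ has order $p^l$. Part 1 follows.

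Under (N), the equation $i(1-\alpha)+l=\beta_k$ forces $(i,l)=(k,0)$. Counting the labels with $i(1-\alpha)+l<\beta_k$ proves part 2.

For part 3, note that $\mathbb E[\tilde{\mathbf s}^{\mathbf i}\mid\mathbf s]\in\mathcal P_{|\mathbf i|}$. Thus
$$\langle P,\tilde{\mathbf s}^{\mathbf i}\rangle=0\quad\text{for }P\in\mathcal H_k,\ |\mathbf i|<k.\tag{20}$$
By (18), $\langle P,\mathcal TP\rangle\le C\epsilon^k$. So no spectral mass escapes to infinity.

Represent $P$ by a formal polynomial $Q$ of degree $k$. Put $F=Q(\tilde{\mathbf s})\psi$, where $\psi\in\mathcal F$ tends to $1$. Then $\|F-P\|\to0$. By (18) and Cauchy–Schwarz, $\tilde{\mathcal T}\succeq c\epsilon^kF^{\otimes2}$. Testing this inequality on $F_\delta=1_{[0,\delta\epsilon^k]}(\mathcal T)F$ gives
$$c\|F_\delta\|^4\le(\delta+o(1))\|F_\delta\|^2.$$
So no mass accumulates at zero. ∎

### B.3 Phase Diagram: Proof of Theorem 2

Fix a realization on which Theorem 1 and Proposition 1 hold. By bilinearity, (7) and (8) hold simultaneously for all $P,Q\in\mathcal H_k$. By Lemma A.1, the map $P\mapsto\mathbf P$ is asymptotically isometric on this space. Put $\ell_n=\epsilon^k/\mathsf b_n\asymp p^{\beta_*-\beta_k}$. It suffices to prove each claim along a further subsequence of an arbitrary subsequence.

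**Recovery.** Here $\ell_n\to\infty$. Take a unit $P\in\mathcal H_k$. By (8) and Proposition 1(3), the spectral measure of $\mathbf H/\ell_n$ at $\mathbf P$ converges along a subsequence to a probability measure on $(0,\infty)$.

By (6), an eigenvalue $\hat\tau_j/\ell_n$ can stay in a compact subset of $(0,\infty)$ only if $\gamma_j\asymp\epsilon^k$. Such indices are at most $Cp^{\lfloor\beta_k\rfloor}$, and under (N) they belong to $I_k$. Summing over an orthonormal basis of $\mathcal H_k$ shows that their total overlap tends to $D_k$. Under (N) there are $D_k$ terms, each at most one, so each tends to one. Finally, $\beta_k<\beta_*\le L$ gives $\lfloor\beta_k\rfloor\le L-1<\kappa$.

**Loss.** Here $\ell_n\to0$, so the spectral measure of $\mathcal T/\mathsf b_n$ at $P$ tends to $\delta_0$. By (7), that of $\mathbf H$ at $\mathbf P$ tends to $\nu_0$. We have $\nu_0([2+\varrho,\infty))=0$, while (6) gives $\hat\tau_{d_n}\ge2+\varrho-o(1)$. This proves the first claim. If $\varrho\le1$, then $\nu_0$ has no atoms, which proves the second.

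**Transition.** Here $\ell_n\asymp1$ and $j_k=o(n)$. By Proposition 1, the $D_k$ eigenfunctions of $\mathcal T$ indexed by $I_k$ asymptotically span $\mathcal H_k$. Pass to a subsequence along which they approach an orthonormal basis $(Q_j)_{j\in I_k}$ of $\mathcal H_k$, and $\tau_j\to\tau_j^*$. By (7), the matrix-valued spectral measure of $\mathbf H$ at $(\mathbf Q_j)$ converges to $\operatorname{diag}(\nu_{\tau_j^*})$.

Let $\tau>1+\varrho$ be one of these limits, and put $I=\{j\in I_k:\tau_j^*=\tau\}$. By (6), the eigenvalues of $\mathbf H$ near $\Psi(\tau)$ are exactly those indexed by $I$. Define the $D_k\times|I|$ matrix $\mathbf O=(\langle\mathbf Q_j,\mathbf u_{j'}\rangle)_{j\in I_k,\,j'\in I}$. Then
$$\mathbf O\mathbf O^\top\to\Upsilon(\tau)\operatorname{diag}(1_{\{j\in I\}}).$$
The limit has rank $|I|$, so $\mathbf O^\top\mathbf O\to\Upsilon(\tau)\mathbf I$. Hence $\mathsf q_k(j)\to\Upsilon(\tau)$ for $j\in I$.

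These atoms account for all the limiting mass on $[2+\varrho,\infty)$. As in the loss case, the other eigenvectors with index at most $\max\{d_n,j_k+D_k\}$ have total overlap tending to zero. This includes the $j\in I_k$ with $\tau_j^*\le1+\varrho$. Since $\Upsilon$ is continuous, the proof is complete. ∎

### B.4 Gaussian Kernel: Proof of Theorem 3

For the Gaussian kernel, $\mathcal T=\mathcal T_\parallel\otimes\mathcal T_\perp$ exactly. The kernel of $\mathcal T_\perp$ tends to the constant $e^{-1}$ in $L^2$. So its top eigenvalue tends to $e^{-1}$ and its top eigenfunction tends to $1$. With $V=e^{-|\mathbf a|^2/2}$, the other factor is
$$\mathcal T_\parallel=\sum_{\mathbf i}\frac{(t\theta)^{|\mathbf i|}}{\mathbf i!}\,(V\tilde{\mathbf s}^{\mathbf i})^{\otimes2}.$$

**Part 1.** Let $(\varsigma,P)$ be a normalized eigenpair of $\mathcal S_k$. We show that the spectral measure of $\mathcal T_\parallel/\epsilon^k$ at $P$ tends to $\delta_\varsigma$.

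The function $F_1=P/V$ tends to $P$ in $L^2$ by sub-Gaussianity. By (20),
$$\langle F_1,\mathcal T_\parallel F_1\rangle=\mathbb E\big[P(\mathbf s)P(\mathbf s')e^{t\theta\langle\tilde{\mathbf s},\tilde{\mathbf s}'\rangle}\big]=(\varsigma+o(1))\,\epsilon^k.$$

The equation $\mathcal S_kP=\varsigma P$ shows that $P$ is represented by a polynomial $Q$ of degree $k$ whose top coefficients are $Q_{\mathbf i}=\langle P,\mathbf s^{\mathbf i}\rangle/(\varsigma\,\mathbf i!)$. They satisfy $\sum_{|\mathbf i|=k}\mathbf i!\,Q_{\mathbf i}^2=1/\varsigma$. The function $F_2=VQ(\tilde{\mathbf s})$ also tends to $P$. For every $F$, Cauchy–Schwarz gives
$$\langle F,F_2\rangle^2\le\Big(\sum_{\mathbf i}\frac{\mathbf i!\,Q_{\mathbf i}^2}{(t\theta)^{|\mathbf i|}}\Big)\langle F,\mathcal T_\parallel F\rangle=\frac{1+o(1)}{\varsigma\epsilon^k}\,\langle F,\mathcal T_\parallel F\rangle.$$
Equivalently, $\langle F_2,\mathcal T_\parallel^{-1}F_2\rangle\le(1+o(1))/(\varsigma\epsilon^k)$.

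The first estimate gives tightness. Together, the two estimates show that every limit $\nu$ of the spectral measures satisfies $\int x\,d\nu\le\varsigma$ and $\int x^{-1}d\nu\le1/\varsigma$. The equality case of Cauchy–Schwarz forces $\nu=\delta_\varsigma$. Since $e^{-1}\epsilon^k/\mathsf b_n\to\vartheta$, the spectral measure of $\mathcal T/\mathsf b_n$ at $P_i$ tends to $\delta_{\vartheta\varsigma_i}$. Part 1 follows from (7).

**Part 2.** The $P_i$ are orthonormal. Each value $\vartheta\varsigma_i$ is therefore approached by at least as many $\tau_j$ as its multiplicity. Under (N), only $D_k$ of the $\tau_j$ are of order one. Hence $\tau_{j_k+i}\to\vartheta\varsigma_i$.

Now let $\kappa=1$, so that $\beta_k=1$. Steps 1 and 2 of Section B.2, applied without $\mathbf z_\perp$, show that $\mathcal T_\parallel$ has exactly $\dim\mathcal P_{k-1}$ eigenvalues much larger than $\epsilon^k$, and exactly $D_k$ of order $\epsilon^k$. This uses the absence of the label $(0,1)$. By part 1, the latter eigenvalues are asymptotic to $\varsigma_i\epsilon^k$.

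The operator $\mathcal T_\perp$ is a tensor power of the one-dimensional kernel
$$e^{-t(z-z')^2/2}=e^{-t(z^2+z'^2)/2}(1+tzz')+O(t^2z^2z'^2).$$
Its top eigenvalue tends to one, and its second is at most $t+O(t^2)$. So every eigenvalue of $\mathcal T$ that does not involve the top eigenfunction of $\mathcal T_\perp$ is at most $(1+o(1))e^{-1}/p=(\varrho+o(1))\mathsf b_n$. Again $\tau_{j_k+i}\to\vartheta\varsigma_i$ whenever $\vartheta\varsigma_i>1+\varrho$, and no eigenvalue outside this block approaches that value.

In both cases (6) gives the limit of $\hat\tau_{j_k+i}$. The transition argument of Section B.3, with the basis $(P_i)$, gives the overlap. ∎

## C. Some Further Discussions

The thresholds describe the kernel-spectral algorithm and are not minimax lower bounds. Once the linear coordinates are recovered, a second stage could compute polynomials from them. Theorem 2 shows when such a stage is needed: taking more leading eigenvectors adds nothing about a degree with $\beta_k>\beta_*$.

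Several cases remain open.

- When $\varrho>1$, the measure $\nu_0$ has an atom at the bottom of the spectrum. We do not resolve the individual eigenvectors in that cluster.
- When (N) fails, the threshold in Theorem 2 still holds. We identify individual eigenvectors there only for the Gaussian kernel at $\kappa=1$.
- The law $\mu$ is fixed. If its dimension grows polynomially, the signal may create a bulk of its own and change the noise floor.
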